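# Conjugate Duality for Nonhomogeneous Vector-Maximization over Asynchronously Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of $k$ continuous quasiconcave increasing criteria, each depending on its own block of variables and positive on positive vectors, over a compact normal set which is the closure of its interior. Thang's strong duality theorem for this problem requires homogeneous criteria and a convex feasible set. Keeping his dual criteria and changing the dual feasible set, we obtain a symmetric duality with zero gap that needs no homogeneity. It holds for all such criteria if and only if the feasible set is *asynchronously convex*, a two-point condition which is weaker than convexity when $k\ge2$. On any other feasible set of the class, no fixed relation between a primal point, a dual point and their criteria values characterizes weak efficiency for all such criteria. For $C^2$ boundaries whose normals have no zero block, the condition is equivalent to a Hessian inequality.

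**Keywords** Quasiconjugate duality · Vector-maximization · Weak Pareto efficiency · Generalized convexity · Separation theorem

**Mathematics Subject Classification (2020)** 90C29 · 90C26 · 49N15 · 52A30

## 1 Introduction

Quasiconjugate duality goes back to Thach [13, 14]. In the version used for production problems [15], the conjugate of a nonnegative function $f$ on an orthant is

$$f^*(p)=\frac1{\sup\{f(x): p^Tx\le 1,\ x\ge0\}},\qquad p\ge 0. \tag{1}$$

Thach and Thang [16] used it to pair the maximization of $(f_1(x^1),\dots,f_k(x^k))$ over a set $X$ with the maximization of $(f_1^*(p^1),\dots,f_k^*(p^k))$ over the lower conjugate

$$X^\circ=\{p\ge0: p^Tx\le1\ \ \forall x\in X\}.$$

Their criteria were polyhedral, concave and homogeneous. The main result of Thang [17, Theorem 9] allows continuous, quasiconcave, increasing, positively homogeneous criteria that are positive on positive vectors, with $X$ a compact convex normal set with nonempty interior. It states that every weakly efficient point of either problem has a partner in the other problem such that

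$$\sum_{i=1}^k f_i(x^i)f_i^*(p^i)=1. \tag{2}$$

See also [1] for later work on quasiconjugate duality.

Two substantial restrictions remain in that theorem. Homogeneity excludes criteria for which the best proportions of the inputs change with the scale of production, and convexity of $X$ excludes economies of scale. For $k\ge2$, neither can be removed while $X^\circ$ and (2) are retained (Proposition 2).

In this paper we replace $p^Tx$ by $\min_i (p^i)^Tx^i$ in the definition of the dual feasible set, and we replace (2) by

$$\min_{i} f_i(x^i)f_i^*(p^i)=1.$$

We work with continuous quasiconcave increasing criteria that are positive on positive vectors, and with compact normal sets that are the closure of their interior. Our main result, Theorem 3, determines exactly which of these sets have zero gap for all such criteria. They are the sets in which, given two points, one block can be moved to any position on its segment, provided that the other blocks may take suitable positions on theirs. We call such sets asynchronously convex.

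Theorem 3 contains [17, Theorem 9]. It also shows that no other choice of dual feasible set and duality relation, with the same dual criteria, can cover a larger class of these sets. For smooth sets whose normals have no zero block, Theorem 4 turns the condition into a Hessian inequality on a subspace of codimension $k$.

Several ideas used here have a history. When $X$ is convex, the nonhomogeneous case of Theorem 3 is essentially the second welfare theorem [6] together with Luenberger's dual Pareto efficiency [10], and we do not claim it as new. Another duality for quasiconcave vector programs with convex constraints is given in [5]. For nonconvex sets, marginal pricing [8] gives conditions that are necessary but in general not sufficient. When all blocks are one-dimensional, our conjugation of sets is the min-type polarity of Rubinov [12].

The link between separation by products of half-spaces and a betweenness property has a precedent in the theory of suns in $\ell_\infty(n)$ [3, 4]. Theorem 4 is a real analogue of the Behnke–Peschl criterion for linear convexity [2, 9]; local conditions of this type over commutative algebras appear in [11]. To our knowledge, the exact description of the feasible sets in Theorem 3 and the global criterion in Theorem 4 are new.

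Section 2 introduces the conjugates of functions and sets. Section 3 proves a separation theorem, and Section 4 derives the duality from it. Section 5 contains the second-order criterion, and Section 6 an application to optimization over the weakly efficient set.

## 2 Conjugates of Functions and Sets

For vectors, $x\le y$ and $x<y$ mean that the inequality holds in every coordinate. A vector $x>0$ is called positive, and $e$ is a vector of ones. A set $A\subset\mathbb R^m_+$ is *normal* if $0\le y\le x\in A$ implies $y\in A$, and *conormal* if $y\ge x\in A$ implies $y\in A$. A linear form that is bounded below on a nonempty conormal set has nonnegative coefficients. A function is *increasing* if $x\le y$ implies $f(x)\le f(y)$.

Let $\mathcal F$ be the class of continuous quasiconcave increasing functions $f:\mathbb R^m_+\to\mathbb R_+$, for any $m\ge 1$, that are positive on positive vectors. Let $\mathcal L$ consist of the polyhedral concave, positively homogeneous members of $\mathcal F$. Homogeneity always means degree one. For $f\in\mathcal F$, the supremum in (1) is positive. With $1/(+\infty)=0$, the function $f^*$ is therefore finite, nonnegative and increasing.

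To allow a criterion to be switched off, we add one symbol to the orthant and put $E_m=\mathbb R^m_+\cup\{\infty\}$. We set $\langle p,x\rangle=p^Tx$ if $p$ and $x$ are both finite, and $\langle p,x\rangle=+\infty$ otherwise. We also set $f^*(\infty)=+\infty$, and we agree that $a\cdot(+\infty)=+\infty$ for every $a\ge0$, including $a=0$. Define

$$H(p)=\{x\in\mathbb R^m_+:\langle p,x\rangle>1\}.$$

This set is convex, conormal and open relative to $\mathbb R^m_+$. In particular, $H(0)=\emptyset$ and $H(\infty)=\mathbb R^m_+$.

**Lemma 1** *Let $f\in\mathcal F$, $p\in E_m$, $x\in\mathbb R^m_+$ and $0\le\gamma<+\infty$.*

(i) *$\{u\ge0: f(u)>\gamma\}\subset H(p)$ if and only if $\gamma f^*(p)\ge1$.*

(ii) *If $\langle p,x\rangle\le1$, then $f(x)f^*(p)\le1$.*

(iii) *$f(x)=1/\sup\{f^*(q):q^Tx\le1,\ q\ge0\}$, and the supremum may be restricted to $q>0$.*

*Proof* For finite $p$, both conditions in (i) say that the supremum in (1) is at most $\gamma$. For $p=\infty$ both hold. Part (ii) follows from (1).

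Part (iii) is essentially [17, Theorem 2], and we recall the argument. Let $\gamma>f(x)$ and $F=\{u\ge 0:f(u)\ge\gamma\}$. This set is closed, convex and conormal, and it does not contain $x$. Hence there are $r\ge0$ and $\alpha>0$ with $r^Tx<\alpha<r^Tu$ for all $u\in F$; if $F$ is empty, take $r=0$ and $\alpha=1$. For small $\varepsilon>0$, the vector $q=(r+\varepsilon e)/\alpha$ is positive and satisfies $q^Tx\le1$ and $F\subset H(q)$. By (i), $f^*(q)\ge1/\gamma$. Letting $\gamma\downarrow f(x)$ and using (ii) proves (iii). □

From now on $\mathbb R^n=\prod_{i=1}^k\mathbb R^{n_i}$ and $x=(x^1,\dots,x^k)$. Put $E=\prod_iE_{n_i}$. The *min-conjugate* of a set $A\subset E$ is

$$A^\diamond=\{p\in E:\ \min_i\langle p^i,x^i\rangle\le1\ \ \forall x\in A\}.$$

For $X\subset\mathbb R^n_+$ we have

$$p\in X^\diamond\iff X\cap\prod_iH(p^i)=\emptyset. \tag{3}$$

Thus a point of $X^\diamond$ remains in $X^\diamond$ if a finite block is decreased, or if a block $\infty$ is replaced by any nonnegative vector.

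We call $X\subset\mathbb R^n_+$ *admissible* if it is nonempty, compact and normal, and its positive points are dense in it. For a closed normal set, the last condition means that $X$ is the closure of its interior. Every compact convex normal set with nonempty interior is admissible.

## 3 Separation of Asynchronously Convex Sets

Write $[u,v]$ for the line segment joining $u$ and $v$.

**Definition 1** A set $X\subset\mathbb R^n_+$ is *asynchronously convex*, or *a-convex*, if the following holds. For all $x,y\in X$, every index $i$ and every $z^i\in[x^i,y^i]$, there are $z^j\in[x^j,y^j]$, $j\ne i$, such that $z\in X$.

Ordinary convexity asks that all the blocks divide their segments in the same ratio. So convex sets are a-convex, and the two notions coincide when $k=1$.

*Example 1* Let $g_i:\mathbb R^{n_i}_+\to\mathbb R_+$ be quasiconvex, and let $N\subset\mathbb R^k_+$ be any normal set. Then

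$$X=\{x\ge0:(g_1(x^1),\dots,g_k(x^k))\in N\}$$

is a-convex. Indeed, in Definition 1 we may assume $g_i(z^i)\le g_i(x^i)$, after exchanging $x$ and $y$ if necessary, and then $z^j=x^j$ will do. This covers budget sets with economies of scale, such as $\sum_i\sqrt{g_i(x^i)}\le1$. It also covers all normal sets when every $n_i=1$. Sets of a different kind appear in Example 4.

**Theorem 1** *Let $X$ be admissible and a-convex. For each $i$, let $U_i\subset\mathbb R^{n_i}_+$ be convex, conormal and relatively open, possibly empty. If $X\cap\prod_iU_i=\emptyset$, then there is $p\in X^\diamond$ such that $U_i\subset H(p^i)$ for all $i$.*

*Proof* We show that any one factor $U_i$ can be enlarged to a set $H(p^i)$ so that the product remains disjoint from $X$. The new factor again satisfies the hypotheses, so $k$ such steps and (3) prove the theorem.

Fix $i$ and put

$$S=\{x^i:\ x\in X,\ x^j\in U_j\ \ \forall j\ne i\}.$$

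Then $S\cap U_i=\emptyset$, and we need $p^i$ with $U_i\subset H(p^i)$ and $S\cap H(p^i)=\emptyset$. If $S$ is empty, take $p^i=\infty$. If $U_i$ is empty, take $p^i=0$. Assume now that neither is empty.

The set $S$ is convex. To see this, let $x,y\in X$ have their $j$th blocks in $U_j$ for all $j\neq i$, and let $z^i\in[x^i,y^i]$. Definition 1 gives $z\in X$ with $z^j\in[x^j,y^j]\subset U_j$ for $j\ne i$, so $z^i\in S$. Moreover, $S$ contains a positive vector, because the sets $U_j$ are relatively open and positive points are dense in $X$.

Separating $S$ and $U_i$, we obtain $q\ne0$ and $\alpha$ such that

$$q^Ts\le\alpha\le q^Tu\qquad\forall s\in S,\ u\in U_i.$$

Since $U_i$ is conormal, $q\ge0$. Since $S$ contains a positive vector, $\alpha>0$. Put $p^i=q/\alpha$, so that $S\cap H(p^i)=\emptyset$. If $u\in U_i$, then $tu\in U_i$ for some $t\in(0,1)$, whence $\langle p^i,u\rangle\ge1/t>1$. Thus $U_i\subset H(p^i)$. □

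The next proposition shows that min-conjugation is symmetric on these sets and passes a-convexity on to the conjugate.

**Proposition 1** *Let $X$ be admissible and a-convex, and let $P=X^\diamond$. Then $P^\diamond=X$, and $P\cap\mathbb R^n_+$ is closed, normal and a-convex.*

*Proof* Clearly $X\subset P^\diamond$. Let $z\in E\setminus X$. If $z^i=\infty$ for some $i$, the point $p$ with $p^i=0$ and all other blocks equal to $\infty$ belongs to $P$ and shows that $z\notin P^\diamond$.

If $z$ is finite, choose $\varepsilon>0$ so small that the positive part of $z-\varepsilon e$ is not in $X$. By normality, the product of the sets $U_i=\{u\ge0:u>z^i-\varepsilon e\}$ misses $X$. Theorem 1 gives $p\in P$ with $z^i\in H(p^i)$ for all $i$, so again $z\notin P^\diamond$.

Closedness and normality of $P\cap\mathbb R^n_+$ are immediate. Let $p,q\in P$ be finite and let $r^i\in[p^i,q^i]$. Put $U_i=H(r^i)$ and $U_j=H(p^j)\cap H(q^j)$ for $j\ne i$. Since $H(r^i)\subset H(p^i)\cup H(q^i)$, the product of these sets misses $X$. Let $s\in P$ be given by Theorem 1.

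For $j\ne i$, we claim that some $r^j\in[p^j,q^j]$ satisfies $H(r^j)\subset H(s^j)$. This is trivial if $s^j=\infty$. If $s^j$ is finite, it suffices to find $r^j\le s^j$ on the segment. If there were none, strict separation of the segment from $s^j-\mathbb R^{n_j}_+$ would give, after scaling, a vector $w\ge0$ with

$$w^Ts^j<1<\min\{w^Tp^j,w^Tq^j\}.$$

Then $w\in U_j\setminus H(s^j)$, which is impossible. The claim follows, and $r\in P$ by (3). □

For $k=1$, a closed set equal to its second conjugate is convex. For $k\ge2$, the equality $X^{\diamond\diamond}=X$ does not force a-convexity. By Theorem 3 below, symmetry alone therefore does not give zero gap.

*Example 2* Let $k=n_1=n_2=2$ and

$$X=\{x: 0\le x\le 3e,\ \min\{x^1_1,x^2_2\}\le1,\ \min\{x^1_2,x^2_1\}\le1\}.$$

This set is admissible. It is the min-conjugate of the points $(e_1,e_2)$, $(e_2,e_1)$, $(e_l/3,\infty)$ and $(\infty,e_l/3)$, $l=1,2$, where $e_l$ are the unit vectors. Hence $X^{\diamond\diamond}=X$. The set $X$ contains $((3,1),(3,1))$ and $((1,3),(1,3))$, but $z\in X$ and $z^1=(2,2)$ imply $z^2\le(1,1)$. So $X$ is not a-convex.

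## 4 Duality for Vector-Maximization Problems

Let $X$ be admissible, let $P=X^\diamond$, and let $f_i\in\mathcal F$ be defined on $\mathbb R^{n_i}_+$. The primal and dual problems are

$$f_i(x^i)\to\max,\quad i=1,\dots,k,\qquad\text{s.t. } x\in X, \tag{4}$$

$$f_i^*(p^i)\to\max,\quad i=1,\dots,k,\qquad\text{s.t. } p\in P. \tag{5}$$

If $X$ is a-convex, Lemma 1(iii) and Proposition 1 show that the data of (4) are the conjugates of the data of (5). In this sense the scheme is symmetric. The set $P$ need not be compact, so we shall prove the two directions of strong duality separately.

A point $\bar x\in X$ is *weakly efficient* if no $x\in X$ satisfies $f_i(x^i)>f_i(\bar x^i)$ for all $i$. For $p\in P$, let $I(p)=\{i:p^i\ne\infty\}$, which is nonempty. A point $\bar p\in P$ is *weakly efficient* if no $p\in P$ satisfies

$$f_i^*(p^i)>f_i^*(\bar p^i)\quad (i\in I(\bar p)),\qquad p^i=\infty\quad(i\notin I(\bar p)). \tag{6}$$

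Thus the criteria that are switched off must remain so. We write $f(x)$ and $f^*(p)$ for the vectors of criteria values, and put

$$\Phi(x,p)=\min_i f_i(x^i)f_i^*(p^i).$$

**Theorem 2** (Weak duality and duality relation) *We have $\Phi(x,p)\le1$ for all $x\in X$ and $p\in P$. If $\bar x\in X$ and $\bar p\in P$ satisfy*

$$\Phi(\bar x,\bar p)=1, \tag{7}$$

*then both points are weakly efficient.*

*Proof* For some $i$ we have $\langle p^i,x^i\rangle\le1$, so the inequality follows from Lemma 1(ii).

Under (7), the numbers $f_i(\bar x^i)$ and $f_i^*(\bar p^i)$ are positive and finite for $i\in I(\bar p)$. A point $x\in X$ that improves all the criteria at $\bar x$ would therefore give $\Phi(x,\bar p)>1$. A point $p\in P$ satisfying (6) would give $\Phi(\bar x,p)>1$. Both contradict the inequality. □

We come to the main result.

**Theorem 3** (Strong duality) *For an admissible set $X$, the following statements are equivalent.*

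(a) *$X$ is a-convex.*

(b) *For all $f_1,\dots,f_k\in\mathcal F$ and every weakly efficient $\bar x\in X$, there is $\bar p\in P$ satisfying (7).*

(c) *For all $f_1,\dots,f_k\in\mathcal F$ and every weakly efficient $\bar p\in P$, there is $\bar x\in X$ satisfying (7).*

(d) *There is a set $R\subset X\times E\times\mathbb R^k_+\times[0,+\infty]^k$ such that, for all $f_1,\dots,f_k\in\mathcal L$ and all $\bar x\in X$,*

$$\bar x\text{ is weakly efficient}\iff(\bar x,p,f(\bar x),f^*(p))\in R\ \text{ for some }p\in E.$$

The set $R$ in (d) may depend on $X$ in any way, but not on the criteria. It stands for an arbitrary choice of dual feasible set and duality relation.

*Proof* (a) ⇒ (b). Put $U_i=\{u\ge0:f_i(u)>f_i(\bar x^i)\}$. These sets are convex, conormal and relatively open, and weak efficiency says that their product misses $X$. Theorem 1 gives $\bar p\in P$ with $U_i\subset H(\bar p^i)$ for all $i$. By Lemma 1(i), $\Phi(\bar x,\bar p)\ge1$, and Theorem 2 gives equality.

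(a) ⇒ (c). Let $I=I(\bar p)$ and $b_i=f_i^*(\bar p^i)$ for $i\in I$. Suppose that $\Phi(x,\bar p)<1$ for all $x\in X$. Since $X$ is compact and the $f_i$ are continuous, there is $\delta>0$ such that

$$\min_{i\in I}f_i(x^i)(b_i+\delta)\le1\qquad\forall x\in X.$$

Put $U_i=\{u\ge0:f_i(u)>1/(b_i+\delta)\}$ for $i\in I$, and $U_i=\mathbb R^{n_i}_+$ for $i\notin I$. The product of these sets misses $X$, so Theorem 1 gives $p\in P$ with $U_i\subset H(p^i)$ for all $i$. For $i\in I$, Lemma 1(i) yields $f_i^*(p^i)\ge b_i+\delta$. For $i\notin I$ we have $0\in H(p^i)$, so $p^i=\infty$. Thus (6) holds, contrary to the weak efficiency of $\bar p$.

(b) ⇒ (d). By Theorem 2, we can take for $R$ the set of all $(x,p,a,b)$ with $p\in P$ and $\min_ia_ib_i=1$.

It remains to show that (c) and (d) both fail when $X$ is not a-convex. In that case, after renumbering the blocks, there are $x,y\in X$ and $t\in[0,1]$ such that

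$$X\cap\prod_jD_j=\emptyset, \tag{8}$$

where

$$z=(1-t)x^1+ty^1,\qquad D_1=\{z\},\qquad D_j=[x^j,y^j]\quad(j\ge2).$$

Both $X$ and $\prod_jD_j$ are compact, so (8) persists under small changes of $x$ and $y$. We may therefore assume that $x,y>0$.

For a segment or a single point $D$ in the positive orthant, define

$$f_D(u)=\max\{\lambda\ge0:\lambda d\le u\text{ for some }d\in D\}.$$

The set $\{(u,\lambda):u\ge0,\ 0\le\lambda\le f_D(u)\}$ is a finitely generated cone, and $f_D\in\mathcal L$. From (1) we get

$$f_D^*(p)=\min_{d\in D}\langle p,d\rangle. \tag{9}$$

Take $f_j=f_{D_j}$, and let $\gamma=\max_{u\in X}\min_jf_j(u^j)$. Then $\gamma>0$, because $X$ contains a positive point. Also $\gamma<1$, by (8) and normality.

For any $p\in E$, choose $w\in\{x,y\}$ with $\langle p^1,w^1\rangle\ge\langle p^1,z\rangle$. By (9),

$$\langle p^j,w^j\rangle\ge f_j^*(p^j)\qquad\text{for all }j. \tag{10}$$

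*Failure of* (c). Let $B$ be the set of finite $p\in P$ for which all the numbers $f_j^*(p^j)$ are equal. It is closed and contains $0$. By (10), the common value is at most $1$. Since the sets $D_j$ are compact and consist of positive vectors, (9) shows that $B$ is bounded. Let $\bar p\in B$ have the largest common value $\beta$.

Suppose that some $p\in P$ had $f_j^*(p^j)>\beta$ for all $j$. By scaling down its finite blocks and replacing its other blocks by multiples of $e$, we would obtain a point of $B$ with a value greater than $\beta$. Hence $\bar p$ is weakly efficient. However, $\Phi(u,\bar p)\le\beta\gamma<1$ for all $u\in X$.

*Failure of* (d). Start from a point at which $\gamma$ is attained. Its first block is at least $\gamma z$. By decreasing that block and scaling down the others, we obtain $\bar x\in X$ with $\bar x^1=\gamma z$ and $f_j(\bar x^j)=\gamma$ for all $j$. This point is weakly efficient.

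Suppose that $R$ exists, and take $p$ with $(\bar x,p,f(\bar x),f^*(p))\in R$. Choose $w$ for this $p$ as above, and define new criteria in $\mathcal L$ by

$$\tilde f_1=f_{[z,w^1]},\qquad\tilde f_j=f_j\quad(j\ge2).$$

By (9) and the choice of $w$, we have $\tilde f^*(p)=f^*(p)$.

We claim that $\tilde f_1(z)=1$. Certainly $\tilde f_1(z)\ge1$. If the inequality were strict, some $d\in[z,w^1]$ would satisfy $d<z$, and so $w^1<z$. The other point $v$ of $\{x,y\}$ would then satisfy $v^1\ge z$. By normality, $(z,v^2,\dots,v^k)\in X$, contrary to (8).

It follows that $\tilde f(\bar x)=f(\bar x)$. Therefore $(\bar x,p,\tilde f(\bar x),\tilde f^*(p))\in R$, and $\bar x$ must be weakly efficient for $\tilde f$. But $w\in X$ and $\tilde f_j(w^j)\ge1>\gamma$ for all $j$, a contradiction. □

*Remark 1* In (b), the block $\bar p^i$ can be taken finite whenever $f_i(\bar x^i)>f_i(0)$. Indeed, by continuity at $0$ and Lemma 1(i), a block $\infty$ can then be replaced by a large multiple of $e$.

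The density condition in the definition of admissibility cannot be omitted. For $k=1$, $X=[0,1]\times\{0\}$ and $f(x)=x_1+\sqrt{x_2}$, the optimal value is $1$, while $f^*(p)<1$ for every $p\in P$.

We now recover the theorem of Thang. Let $X$ be convex and $p\in E$ with $I=I(p)\neq\emptyset$. The minimax theorem for a bilinear function on compact convex sets gives

$$\max_{x\in X}\min_{i\in I}\langle p^i,x^i\rangle=\min_{\lambda}\max_{x\in X}\sum_{i\in I}\lambda_i\langle p^i,x^i\rangle,$$

where $\lambda$ ranges over the probability vectors supported on $I$. Consequently,

$$p\in P\iff(\lambda_1p^1,\dots,\lambda_kp^k)\in X^\circ\ \text{ for some such }\lambda, \tag{11}$$

where the blocks outside $I$ on the right are read as $0$.

**Corollary 1** ([17, Theorem 9]) *Let $X$ be admissible and convex, and let all $f_i\in\mathcal F$ be positively homogeneous. Then each weakly efficient point of $f$ on $X$, and each weakly efficient point of $f^*$ on $X^\circ$, belongs to a pair in $X\times X^\circ$ satisfying (2).*

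*Proof* Homogeneity and Lemma 1(ii) give $f_i(x^i)f_i^*(p^i)\le\langle p^i,x^i\rangle$. Hence

$$\sum_if_i(x^i)f_i^*(p^i)\le1\qquad\forall x\in X,\ p\in X^\circ. \tag{12}$$

For a weakly efficient $\bar x$, take $\bar p$ from Theorem 3(b) and $\lambda$ from (11). The functions $f_i^*$ are homogeneous by (1). So at $\bar x$ and $(\lambda_i\bar p^i)_i$, the sum in (12) is at least $\sum_i\lambda_i=1$. This proves the first assertion.

The functions $f_i^*$ are quasiconcave and upper semicontinuous [17, Propositions 3 and 4], and they are positive on positive vectors. They are also lower semicontinuous. Indeed, if $q_l\to q$ in the orthant and $0<t<1$, then eventually $q_l\ge tq$, and so $f_i^*(q_l)\ge tf_i^*(q)$. Thus $f_i^*\in\mathcal F$. Since $X^\circ$ is admissible and convex with $X^{\circ\circ}=X$, the second assertion follows from the first and Lemma 1(iii). □

*Remark 2* Criteria that share their variables can be handled by Foley's device of personal copies [7]. To maximize $(f_1(u),\dots,f_k(u))$ over a convex admissible set $S\subset\mathbb R^m_+$, use

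$$X=\{x\ge0:\ \exists u\in S\text{ with }x^i\le u\ \ \forall i\}.$$

Then $u\in S$ is weakly efficient if and only if $(u,\dots,u)$ is. By (11), $P$ consists of the points whose finite blocks have a convex combination in $S^\circ$.

The next proposition explains why the scheme of [17] had to be changed.

**Proposition 2** *Let $k\ge2$.*

(i) *Let $f_1,\dots,f_k\in\mathcal F$. Suppose that, for every convex admissible $X$, inequality (12) holds and every weakly efficient $x$ satisfies (2) with some $p\in X^\circ$. Then every $f_i$ is positively homogeneous.*

(ii) *Let $X$ be admissible. Suppose that, for all $f_1,\dots,f_k\in\mathcal L$, every weakly efficient $x$ satisfies (2) with some $p\in X^\circ$. Then $X$ is convex.*

*Proof* (i) Take $c>0$ and $X=\{x\ge0:c^Tx\le1\}$, so that $X^\circ=\{p:0\le p\le c\}$. Let $s_1,\dots,s_k>0$ have sum $1$, and let $\bar x^i$ maximize $f_i$ on $\{u\ge0:\langle c^i,u\rangle\le s_i\}$. Then $\bar x$ is weakly efficient and $f_i(\bar x^i)=1/f_i^*(c^i/s_i)$. Since the $f_i^*$ are increasing, the hypotheses give

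$$\sum_i\frac{f_i^*(c^i)}{f_i^*(c^i/s_i)}=1.$$

The vectors $c^i$ vary independently, so the $i$th term is a function $\varphi_i(s_i)$ that does not depend on $c^i$. It follows that $\varphi_i(st)=\varphi_i(s)\varphi_i(t)$ for $s,t\in(0,1)$. As $0<\varphi_i\le1$, we get $\varphi_i(s)=s^{a_i}$ with $a_i\ge0$.

The identity $\sum_is_i^{a_i}=1$ forces $a_i>0$. Differentiating it with $s_i+s_j$ fixed, where $j\neq i$, gives $a_is_i^{a_i-1}=a_js_j^{a_j-1}$. Letting $s_i\downarrow0$ shows that $a_i=1$. Hence $f_i^*$ is homogeneous on positive vectors, and $f_i$ is homogeneous by Lemma 1(iii).

(ii) Let $u>0$ lie outside $X$, and let $\bar x=tu$ with $t$ maximal subject to $tu\in X$. Then $0<t<1$, and $\bar x$ is weakly efficient for the criteria $f_{\{\bar x^i\}}$. By (9), relation (2) reads $p^T\bar x=1$. So $p^Tu>1$ for some $p\in X^\circ$.

Thus every positive point of the convex set $X^{\circ\circ}\supset X$ lies in $X$. These points are dense in $X^{\circ\circ}$, so $X=X^{\circ\circ}$. □

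Without homogeneity, the criteria values on $X^\circ$ need not even determine the efficient values on $X$.

*Example 3* Let $f_1(x^1)=\min\{x^1_1,\sqrt{x^1_2}\}$, $f_2(x^2)=x^2$ and

$$X_c=\{x\in\mathbb R^3_+: c\,x^1_1+(1-c)x^1_2+x^2\le1\},\qquad0<c<1.$$

Then $f^*(X_c^\circ)=[0,1]^2$ for every $c$. The efficient values of $f$ on $X_c$ form the curve $y_2=1-cy_1-(1-c)y_1^2$, $0\le y_1\le1$, which depends on $c$.

## 5 A Second-Order Criterion for Zero Gap

For smooth sets, a-convexity can be checked by a local computation. The passage from local to global rests on the following version of the mountain pass principle. Let $Q=[0,1]^k$. Call $t\in Q$ *stationary* for $h$ if $\nabla h(t)^T(s-t)\ge0$ for all $s\in Q$.

**Lemma 2** *Let $h$ be $C^2$ on a neighborhood of $Q$. If every stationary point is a strict local minimizer of $h$ on $Q$, then every set $Q_c=\{t\in Q:h(t)\le c\}$ is connected.*

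*Proof* Let $a\ne b$ belong to $Q_c$. Let $c^*$ be the infimum of the numbers $c'$ such that $a$ and $b$ lie in the same component of $Q_{c'}$. The components of $Q_{c^*+1/l}$ that contain $a$ and $b$ form a decreasing sequence of compact connected sets. Their intersection $M$ is a compact connected subset of $Q_{c^*}$ containing $a$ and $b$. It therefore suffices to prove that $c^*\le c$.

Suppose that $c^*>c$. No $t\in M$ with $h(t)=c^*$ is stationary, since such a point would be isolated in $Q_{c^*}$. Let $L>0$ be a Lipschitz constant of $\nabla h$ on $Q$, and let $T(t)$ be the projection of $t-\nabla h(t)/L$ onto $Q$. The map $T$ is continuous, and its fixed points are the stationary points.

With $d=T(t)-t$, the projection inequality gives $\nabla h(t)^Td\le-L\|d\|^2$. Hence

$$h(t+sd)\le h(t)-\tfrac12 sL\|d\|^2\qquad(0\le s\le1).$$

It follows that $h<c^*$ on the compact connected set $[a,T(a)]\cup T(M)\cup[T(b),b]$. This contradicts the definition of $c^*$. □

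We denote by $\nabla_i$ the gradient with respect to the $i$th block.

**Theorem 4** *Let $X$ be admissible, and suppose that its positive points form the set $\{x>0:G(x)\le1\}$, where $G$ is $C^2$ on the positive orthant. Assume that $\nabla_iG(x)\ne0$ for all $i$ and all $x\in\Gamma=\{x>0:G(x)=1\}$. Then the statements of Theorem 3 hold if and only if, at every $x\in\Gamma$,*

$$\nabla_iG(x)^Tv^i=0\quad(i=1,\dots,k)\quad\Longrightarrow\quad v^T\nabla^2G(x)v\ge0. \tag{13}$$

Convexity of $X$ would require the same inequality under the single constraint $\sum_i\nabla_iG(x)^Tv^i=0$.

*Proof* We first replace $G$ by the gauge $g(x)=\min\{\lambda>0:x/\lambda\in X\}$, $x>0$. Normality gives $\nabla G\ge0$ on $\Gamma$, so $\mu(x)=\nabla G(x)^Tx>0$ there. It follows that $\Gamma=\{g=1\}$, and that $g(x)$ is the unique solution $\lambda$ of $G(x/\lambda)=1$. By the implicit function theorem, $g$ is $C^2$, and $\nabla G=\mu\nabla g$ on $\Gamma$.

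Differentiating $G$ and $g$ twice along a curve in $\Gamma$ gives $v^T\nabla^2Gv=\mu\,v^T\nabla^2gv$ for every tangent vector $v$. Since $g$ is homogeneous, condition (13) for $G$ on $\Gamma$ is equivalent to (13) for $g$ at all positive points. Moreover, $\nabla_ig(x)^Te>0$ for all $i$ and all $x>0$.

*Necessity.* Let $X$ be a-convex and $x\in\Gamma$. The product of the sets $U_i=\{u:u>x^i\}$ misses $X$. Take $p$ from Theorem 1 and put

$$K=\{u>0:\langle p^i,u^i\rangle\ge1\ \ \forall i\}.$$

Then $x\in K$. For $u\in K$ and $t>1$, we have $tu\notin X$ by (3), so $g(u)\ge1$. Hence $x$ minimizes $g$ on $K$.

Since $\nabla_ig(x)\ne0$, each $p^i$ is finite and $\nabla_ig(x)$ is a positive multiple of $p^i$. If $v$ satisfies the constraints in (13), then $x+sv\in K$ for small $|s|$. Therefore $v^T\nabla^2g(x)v\ge0$.

*Sufficiency.* Let $x,y\in X$ be positive. For small $\varepsilon>0$ and $t$ in a neighborhood of $Q$, define the positive point $z(t)$ by

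$$z^i(t)=(1-t_i)x^i+t_iy^i-\varepsilon t_i(1-t_i)e,$$

and put $h(t)=g(z(t))$. For $\tau\in\mathbb R^k$, let $v^i=\tau_i\,\partial z^i/\partial t_i$. Then

$$\tau_i\,\partial_ih=\nabla_ig^Tv^i,\qquad\tau^T\nabla^2h\,\tau=v^T\nabla^2g\,v+2\varepsilon\sum_i\tau_i^2\,\nabla_ig^Te. \tag{14}$$

We claim that every stationary point $t$ is a strict local minimizer on $Q$. Otherwise there are points $t_l\in Q\setminus\{t\}$ with $t_l\to t$ and $h(t_l)\le h(t)$. We may assume that $(t_l-t)/\|t_l-t\|\to\tau$. Since $\nabla h(t)^T(t_l-t)\ge0$, Taylor's formula gives

$$\nabla h(t)^T\tau=0,\qquad\tau^T\nabla^2h(t)\tau\le0.$$

Because $Q$ is a product of intervals, stationarity gives $\tau_i\,\partial_ih(t)\ge0$ for each $i$ separately. All these terms therefore vanish, so $v$ satisfies the constraints in (13). Now (14) yields $\tau^T\nabla^2h(t)\tau>0$, a contradiction.

By Lemma 2, the set $\{t\in Q:z(t)\in X\}=Q_1$ is connected. It contains $0$ and $e$. Hence, for each $i$ and each $s\in[0,1]$, it contains a point with $t_i=s$.

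Letting $\varepsilon\downarrow0$ and using the compactness of $Q$ and $X$, we obtain the property in Definition 1 for positive $x$ and $y$. Density of the positive points and the same compactness argument extend it to all $x,y\in X$. □

*Example 4* Let $k=2$, $n_1=n_2=m\ge2$, $a=e/\sqrt m$ and $\beta\ge0$. Consider the admissible set $X=\{x\ge0:G(x)\le1\}$ with

$$G(x)=\|x^1\|^2+\|x^2\|^2+2\beta\,(a^Tx^1)(a^Tx^2).$$

For $\beta\le1$ the function $G$ is convex. For $\beta>1$ the set $X$ contains $(a,0)$ and $(0,a)$ but not their midpoint. We show that the gap is zero for all criteria in $\mathcal F$ if and only if

$$(m-1)(\beta-1)\le(\beta+1)^2. \tag{15}$$

At a positive point, write $x^i=s_ia+r^i$ with $r^i\perp a$. Then $\|r^i\|<\sqrt{m-1}\,s_i$. The angle $\theta_i$ between $\nabla_iG(x)$ and $a$ satisfies

$$\tan\theta_i=\frac{\|r^i\|}{s_i+\beta s_{3-i}}.$$

The maximum of $|a^Tv^i|$ over unit vectors $v^i\perp\nabla_iG(x)$ is $\sin\theta_i$. Hence (13) is equivalent to $\beta\sin\theta_1\sin\theta_2\le1$.

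Put $\sigma=\tan\theta_1\tan\theta_2$. The inequalities $(s_1+\beta s_2)(s_2+\beta s_1)\ge(1+\beta)^2s_1s_2$ and $\cos(\theta_1-\theta_2)\le1$ give

$$\sin\theta_1\sin\theta_2\le\frac\sigma{1+\sigma}\le\frac{m-1}{m-1+(1+\beta)^2}.$$

This bound is approached when $x^1=x^2$ tends to a coordinate axis, which proves (15).

In particular, for $m\le9$ the gap is zero for every $\beta\ge0$, although $X$ is convex only for $\beta\le1$. For $m=10$, a gap occurs for some criteria exactly when $2<\beta<5$.

## 6 Optimization over the Weakly Efficient Set

The reduction in [17, Section 5], which uses the value-function method of [19], extends to the present setting. Let $X_{WE}$ be the set of weakly efficient points of (4), and let $q$ be continuous on $X$. For $p\in E$, define

$$\theta(p)=\max\{q(x):\ x\in X,\ f_i(x^i)f_i^*(p^i)\ge1\ \ \forall i\},$$

with $\max\emptyset=-\infty$. We regard $\infty$ as the largest element of each block.

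**Theorem 5** *Let $X$ be admissible and a-convex, and let $f_1,\dots,f_k\in\mathcal F$. Then $\theta$ is increasing and*

$$\max\{q(x):x\in X_{WE}\}=\max\{\theta(p):p\in P\}.$$

*If $\bar p$ attains the maximum on the right, then every point attaining $\theta(\bar p)$ attains the maximum on the left.*

*Proof* The compact set $X(p)=\{x\in X:\Phi(x,p)\ge1\}$ grows with $p$, because the $f_i^*$ are increasing. Hence $\theta$ is increasing. By Theorems 2 and 3,

$$X_{WE}=\bigcup_{p\in P}X(p).$$

The set $X_{WE}$ is nonempty and compact, since $X$ is compact and $f$ is continuous. So $q$ has a maximizer on $X_{WE}$, and this maximizer lies in some $X(p)$ with $p\in P$. Both remaining assertions follow. □

The problem on the right has the monotonic form of [18], although $P$ may be unbounded. If $X$ is convex and $q$ is concave, then $\theta(p)$ is the maximum of a concave function over a compact convex set, even when the criteria are not concave.

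## 7 Conclusions

The strong duality theorem of [17] has been extended from homogeneous criteria and convex sets to all criteria in $\mathcal F$ and all a-convex admissible sets. The extension uses the min-conjugate of the feasible set and the relation (7); for $k\ge2$, the original scheme cannot dispense with either of its two hypotheses. Among admissible sets, a-convexity is also necessary, both for the new scheme and for any other characterization of weak efficiency of the form in Theorem 3(d). Under the smoothness assumptions of Theorem 4, it can be decided by the Hessian condition (13).
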